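\documentclass[letterpaper,11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[mathscr]{euscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{\boldsymbol{\mathscr X}}
\newcommand{\bi}{\boldsymbol i}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathcal I}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Attaining the Cram\'er--Rao Bound in the Poisson Canonical Polyadic Tensor Model: Sparse Counts and Missing Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the Cram\'er--Rao bound of the Poisson canonical polyadic (PCP) model can be attained. Consider a count tensor of order at least three and fixed rank, with well-conditioned positive factors, largest mode size $N$, and about $n$ counts in total. For $n\ge CN$ we construct an estimator whose mean squared error matrix is at most $1+C(N/n+n^{-1/2})$ times the inverse Fisher information, in the positive semidefinite order. The component weights can therefore be estimated at the rate $n^{-1/2}$ with a bounded number of counts per slice. Every linear functional of the factors has an efficient confidence interval once $n/N\to\infty$, however slowly. Next, we use the missing information principle to show that, for rank at least two and $n\le cN^2$, no estimator avoids the excess of order $N/n$. This holds for all three-way formats and for balanced formats of any order. Finally, we show that maximum likelihood does not attain the bound at these sample sizes. In a rank two example its efficiency tends to zero whenever $N\ll n\ll N^{4/3}$.
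\end{abstract}

\section{Introduction}\label{sec:intro}

This paper identifies the number of counts at which the Fisher information of the Poisson canonical polyadic (PCP) model describes an achievable accuracy, and gives an estimator that achieves it. We first set up the model.

Let $P\ge3$ and $\Omega=[N_1]\times\dots\times[N_P]$. We observe a tensor $\X$ with independent entries
\begin{equation}\label{eq:model}
\X(\bi)\sim\text{Poisson}\Big(\frac{n}{|\Omega|}\,m_\theta(\bi)\Big),
\qquad
m_\theta(\bi)=\sum_{r=1}^R\prod_{p=1}^P f_{p,r}(i_p).
\end{equation}
The parameter is $\theta=(F_1,\dots,F_P)$, where $F_p\in\R^{N_p\times R}$ has columns $f_{p,r}$, and $n$ is a known scale. To remove the scaling ambiguity we take $\theta$ in the affine space $\Theta$ on which every $f_{p,r}$ with $p\ge2$ has average entry one. The average entry $w_r$ of $f_{1,r}$ is the \emph{weight} of component $r$, which contributes $nw_r$ counts in expectation. The usual factor matrices are $nF_1/N_1$ and the column-stochastic matrices $F_p/N_p$, $p\ge2$.

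We call $\theta$ \emph{$\kappa$-regular} if
\[
\kappa^{-1}\le f_{p,r}(i)\le\kappa
\quad\text{and}\quad
F_p^\top F_p/N_p\succeq\kappa^{-1}\Id
\qquad\text{for all }p,r,i.
\]
Let $\Theta_\kappa$ be the set of $\kappa$-regular $\theta\in\Theta$ with $w_r-w_{r+1}\ge\kappa^{-1}$ for $r<R$. The last condition labels the components. The numbers $P,R,\kappa$ are fixed, while $n$ and the mode sizes are arbitrary. We write $N=\max_pN_p$.

\citet{llosa25} computed the Fisher information of this model and asked what it implies about efficient estimation. The difficulty is that the dimension of $\theta$ is of order $N$. An estimator has error of order $\sqrt{N/n}$ in a typical coordinate, so the classical expansions leave a quadratic remainder of order $N/n$. For a weight, the Cram\'er--Rao standard deviation is of order $n^{-1/2}$, and that remainder is negligible only when $n\gg N^2$. Matching the trace of the bound does not settle the question, since the trace is insensitive to a loss in a few directions. We prove three results.
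\begin{enumerate}
\item If $n\ge CN$, one estimator attains the Cram\'er--Rao bound for every linear functional of $\theta$, up to the factor $1+C(N/n+n^{-1/2})$ (Theorem~\ref{thm:upper}). This includes $n\asymp N$, where a positive fraction of the slices of the largest mode are empty.
\item If $R\ge2$, then near every parameter, every estimator of $w_1$ misses the bound by a factor of at least $1+c\min(1,N_*/n)-Cn^{-1/2}$ (Theorem~\ref{thm:lower}). Here $N_*$ is the third smallest mode size, so $N_*=N$ when $P=3$.
\item The maximum likelihood estimator can have an error of order at least $(N/n)^2$ in a direction where the bound is of order $n^{-1/2}$ (Theorem~\ref{thm:mle}).
\end{enumerate}

Section~\ref{sec:upper} constructs the estimator. Section~\ref{sec:lower} derives the lower bound from the missing information principle. Section~\ref{sec:mle} treats maximum likelihood in a rank two case, and Section~\ref{sec:disc} discusses what remains open. The appendices contain the cited results and two deferred proofs.

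\subsection{Related work and contributions}

The closest results concern rank one. \citet{llosa25} study the closed-form maximum likelihood estimator in that case. \citet{lopez25} show that a rank one likelihood estimator matches the trace of the Cram\'er--Rao bound up to constants and logarithms when the Poisson rates are bounded below, so that $n\gtrsim|\Omega|$. For higher rank they report a numerical gap and leave efficiency open. Theorem~\ref{thm:upper} holds for every fixed rank, has leading constant one, controls the whole error matrix, and needs only $n\gtrsim N$.

Moment methods for these models go back to \citet{ahk12} and earlier work. \citet{tang26} and \citet{zhou26} give recent rates for estimating a low-rank probability or mean tensor in norm, up to constants. Distributional theory for low-rank tensors under additive noise is developed by \citet{xia22}, \citet{cai23} and \citet{ma24}. In tensor completion, the polynomial-time procedures there use at least of order $N^{P/2}$ observations. For a fixed mixture of product densities, \citet{bonhomme16} obtain asymptotically normal moment estimators, and \citet{gassiat18} estimate the weights efficiently by binning. In our setting the factors change with $n$, and the indices have no order or smoothness on which to base bins.

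We use several known ideas. One-step estimation with sample splitting is due to \citet{bickel82} and \citet{schick86}, and it is classical that linearity in a nuisance parameter removes plug-in bias \citep[Chapter~25]{vdv98}. The use of Grothendieck's inequality for very sparse matrices follows \citet{guedon16}. The lower bound combines the missing information principle \citep{orchard72} with the van Trees inequality \citep{gill95}, and is related to the information loss studied by \citet{efron75}. Theorem~\ref{thm:mle} is an incidental parameter effect in the sense of \citet{neyman48}.

The PCP model is not linear in its nuisance parameters. Our main observation is that its \emph{multi}linearity makes the quadratic remainder $O(1/n)$, uniformly in the mode sizes, when scoring starts from a suitable moment estimator (Lemmas~\ref{lem:multi} and~\ref{lem:moment}).

\subsection{Notation}

Vectors and tensors are treated as functions of their indices, and products and quotients are entrywise. We write $\av g$ for the \emph{average} entry of $g$, and set $\av{g,g'}=\av{gg'}$ and $\|g\|^2=\av{g^2}$. Contractions also use averages. The direction space of $\Theta$ is
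\[
H=\{h=(h_{p,r}):\av{h_{p,r}}=0\text{ for }p\ge2\},
\qquad
\av{h,h'}=\sum_{p,r}\av{h_{p,r},h'_{p,r}}.
\]
Up to a constant, every linear functional on $\Theta$ is $\av{u,\theta}$ for some $u\in H$. For any tuple $h$, let $[h]$ be the tensor with entries $\sum_{p,r}|h_{p,r}(i_p)|$. Then $\|[h]\|\le C\|h\|$. The symbols $c,C$ denote positive constants that depend only on $P,R,\kappa$ unless stated otherwise, and may change from line to line.

The normalized data and the noise are $x=|\Omega|\X/n$ and $z=x-m_\theta$. For fixed tensors $g,g'$,
\begin{equation}\label{eq:cov}
\E\av{g,z}=0,\qquad \E\av{g,z}\av{g',z}=\av{m_\theta gg'}/n .
\end{equation}

\section{Efficient PCP Inference}\label{sec:upper}

The estimator takes one Fisher scoring step from a moment estimator. The coefficients of that step are computed from an independent part of the counts.

\subsection{Fisher information}

Let $J_\theta:H\to\R^\Omega$ be the derivative of $\theta\mapsto m_\theta$,
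\[
(J_\theta h)(\bi)=\sum_{p,r}h_{p,r}(i_p)\prod_{q\ne p}f_{q,r}(i_q).
\]
The expected Fisher information on $H$ is $n\I_\theta$, where $\I_\theta h=J_\theta^*(J_\theta h/m_\theta)$. This is the matrix of \citet[Theorem~3]{llosa25}, rescaled and restricted to $H$. The Cram\'er--Rao bound for $\av{u,\theta}$ is $V_\theta(u)/n$, where
\[
V_\theta(u)=\av{u,\I_\theta^{-1}u}.
\]
For a given $u\in H$ we put $h=\I_\theta^{-1}u$ and $\psi=J_\theta h/m_\theta$. Thus
\begin{equation}\label{eq:psi}
J_\theta^*\psi=u,\qquad m_\theta\psi=J_\theta h,\qquad \av{m_\theta\psi^2}=V_\theta(u).
\end{equation}
We drop the subscript $\theta$ when it is clear. The next lemma shows that these objects exist and are stable, with constants free of the mode sizes.

\begin{lemma}\label{lem:fisher}
Let $\theta,\tilde\theta$ be $2\kappa$-regular, not necessarily in $\Theta$. Then $c\,\Id\preceq\I_\theta\preceq C\,\Id$ on $H$. If $\tilde h,\tilde\psi$ are defined at $\tilde\theta$ from the same $u$, and $\Delta=[\tilde\theta-\theta]$, then
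\begin{equation}\label{eq:pert}
\|\tilde h-h\|+\|\tilde\psi-\psi\|\le C\,\|\Delta\,[h]\|.
\end{equation}
\end{lemma}

\begin{proof}
We have $c\le m\le C$ and $\|J\|\le C$. For the first claim it remains to show $\|k\|\le C\|Jk\|$ for $k\in H$. The columns $g_{q,r}$ of $F_q(F_q^\top F_q/N_q)^{-1}$ are bounded and satisfy $\av{g_{q,r},f_{q,s}}=1\{r=s\}$. Contract $Jk$ with $g_{q,r}$ in every mode $q\ne p$. Since $P\ge3$, only component $r$ survives, and so
\begin{equation}\label{eq:contract}
\Big\|k_{p,r}+f_{p,r}\sum_{q\ne p}\av{g_{q,r},k_{q,r}}\Big\|\le C\|Jk\|.
\end{equation}
For $p\ge2$ we have $\av{k_{p,r}}=0$ and $\av{f_{p,r}}\ge c$. Averaging the vector in \eqref{eq:contract} bounds the sum, and hence $\|k_{p,r}\|$, by $C\|Jk\|$. The case $p=1$ then follows from \eqref{eq:contract}.

For the second claim let $\psi'=\tilde Jh/\tilde m$. Entrywise, $|\psi'-\psi|\le C\Delta[h]$, $|\psi|\le C[h]$, and $|(\tilde J-J)k|\le C\Delta[k]$ for all $k$. By duality, $\|(\tilde J-J)^*\psi\|\le C\|\Delta[h]\|$. Now use
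\[
\tilde h-h=\tilde\I^{-1}\big((J-\tilde J)^*\psi+\tilde J^*(\psi-\psi')\big),
\qquad
\tilde\psi-\psi'=\tilde J(\tilde h-h)/\tilde m.\qedhere
\]
\end{proof}

\subsection{Moment estimation}\label{sec:moment}

We first need a few test vectors that detect all the components. They do not have to estimate the factors consistently. Let $\Phi=(\Phi_1,\dots,\Phi_P)$, where $\Phi_p\in\R^{N_p\times(R+1)}$ has first column equal to the all-ones vector. Put $B_p=\Phi_p^\top F_p/N_p$. We call $\Phi$ \emph{good} if every $B_p$ has smallest singular value at least $1/(2\sqrt\kappa)$.

\begin{lemma}\label{lem:test}
Let $\theta\in\Theta_\kappa$ and $n\ge CN$. From $\X$, using one semidefinite program per mode, one can construct a $\Phi$ whose entries are bounded by $C$, whose columns have norm at most one, and which is good with probability at least $1-Ce^{-cn}$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:test}.
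\end{proof}

Fix such a $\Phi$, and let $x$ be normalized data independent of it. Contracting $m$ with $\Phi_p$ in every mode gives the $(R+1)\times\dots\times(R+1)$ tensor $[\![B]\!]$ with factor matrices $B_1,\dots,B_P$. Contracting $x$ gives $[\![B]\!]+\zeta$. Each entry of $\zeta$ has the form $\av{b,z}$ with $b$ bounded.

Let $\mathcal K$ be the compact set of $P$-tuples of $(R+1)\times R$ matrices with the following properties. All entries lie in $[-2\kappa,2\kappa]$, and all smallest singular values are at least $1/(4\sqrt\kappa)$. The first row is all ones for $p\ge2$, and it decreases with gaps at least $1/(2\kappa)$ for $p=1$. The \emph{moment estimator} $\check\theta(x;\Phi)\in\Theta$ is computed as follows.
\begin{enumerate}
\item Choose $\hat B\in\mathcal K$ so that $[\![\hat B]\!]$ is closest to $[\![B]\!]+\zeta$ in Euclidean norm. The size of this problem depends only on $P$ and $R$.
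\item Let $\hat g_{q,r}$ be column $r$ of $\Phi_q(\hat B_q^\dagger)^\top$, where $\dagger$ denotes the pseudoinverse. Let $\check f_{p,r}$ be the contraction of $x$ with $\hat g_{q,r}$ in all modes $q\ne p$.
\item For $p\ge2$, add a constant to $\check f_{p,r}$ so that its average is one.
\end{enumerate}

For a tensor $b$, let $Z_p^b\in\R^{N_p}$ be the average of $bz$ over all modes except $p$. The squared norm of this vector is typically of order $N_p/n$. Products of such vectors in \emph{distinct} modes are nevertheless small in every fixed direction.

\begin{lemma}\label{lem:multi}
Let $n\ge N$, let $S\subseteq[P]$, and let $g$ be a function on $\prod_{p\in S}[N_p]$. Let $b$, $b_p$ $(p\in S)$ and $b_1',\dots,b_l'$ be fixed tensors with entries bounded by $C$. Then
\begin{align}
\E\Big(\big\langle g,\textstyle\bigotimes_{p\in S}Z_p^{b_p}\big\rangle\prod_{j=1}^l\av{b_j',z}\Big)^2&\le C_l\,\|g\|^2\,n^{-|S|-l},\label{eq:multi}\\
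\E\,Z_p^b(i)^{2l}&\le C_l\,(N/n)^l.\label{eq:row}
\end{align}
\end{lemma}

\begin{proof}
The variables $\xi(\bi)=z(\bi)/|\Omega|$ are independent and centered. Their cumulants of order $j\ge2$ are $n^{1-j}m(\bi)/|\Omega|$. With $k=|S|+l$, the quantity being squared in \eqref{eq:multi} is
\[
\sum_{\bi^1,\dots,\bi^k\in\Omega}K(\bi^1,\dots,\bi^k)\,\xi(\bi^1)\cdots\xi(\bi^k).
\]
Here $K$ is a bounded function times $g$, and the argument of $g$ in mode $p$ is the $p$th coordinate of the cell assigned to $Z_p^{b_p}$.

Square this sum and apply the moment--cumulant formula. We obtain a sum over partitions $\pi$ of $[2k]$ without singletons. The term for $\pi$ is $n^{|\pi|-2k}$ times an expectation over independent uniform cells, one for each block. The integrand is a bounded function times two copies of $g$. In each copy the arguments are different coordinates of these cells, so they are jointly uniform even if several come from the same cell. By Cauchy--Schwarz the expectation is at most $C_l\|g\|^2$. Since $|\pi|\le k$, this proves \eqref{eq:multi}.

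The centered variable $Z_p^b(i)=N_p\sum_{\bi:i_p=i}b(\bi)\xi(\bi)$ has $j$th cumulant $O((N/n)^{j-1})$. The same formula gives \eqref{eq:row}.
\end{proof}

\begin{lemma}\label{lem:moment}
Let $\theta\in\Theta_\kappa$ and $n\ge N$. Put $\delta=\check\theta-\theta$ and $Q=m_{\check\theta}-m-J\delta$. For every fixed $\Phi$ as in Lemma~\ref{lem:test}, $\E\|\check\theta\|^{2P}\le C$. If $\Phi$ is good, there is a nonrandom linear map $L:\R^\Omega\to H$ with $\|L\|\le C$ and $LJ=\Id$ such that
\begin{align}
\E\,\delta_{p,r}(i)^2&\le CN/n&&\text{for all }p,r,i,\label{eq:entry}\\
\E\av{g,J(\delta-Lz)}^2+\E\av{g,Q}^2&\le C\|g\|^2/n^2&&\text{for all fixed }g\in\R^\Omega.\label{eq:rem}
\end{align}
\end{lemma}

\begin{proof}
Before step 3,
\begin{equation}\label{eq:form}
\check f_{p,r}=\sum_b a_b(\hat B)\,(m_p^b+Z_p^b).
\end{equation}
Here $b$ ranges over products of one column from each $\Phi_q$ with $q\ne p$, and $m_p^b$ is the bounded vector obtained by averaging $bm$ over those modes. The coefficients $a_b$ are smooth and bounded on $\mathcal K$. The first claim follows from \eqref{eq:row}.

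Suppose $\Phi$ is good. Then $B$ lies in a fixed compact subset of the relative interior of $\mathcal K$. The map $B\mapsto[\![B]\!]$ is injective on $\mathcal K$, by (A1) of Appendix~\ref{app:pre} and the conditions on the first rows. Its derivative is injective by the argument for \eqref{eq:contract}, with the first entry of a column in place of its average. Hence, for small $\zeta$, every minimizer $\hat B$ is close to $B$, and it is given by the nearest-point projection onto a smooth submanifold. By compactness, $\hat B$ is a smooth function of $\zeta$ on $|\zeta|\le c$, with first and second derivatives bounded by $C$. As $a_b$ is bounded, for \emph{all} $\zeta$ we have
\[
a_b(\hat B)=a_b(B)+O(|\zeta|)=a_b(B)+\ell_b(\zeta)+O(|\zeta|^2),
\]
where $\ell_b$ is a linear form of norm at most $C$.

Let $L$ be the derivative of $x\mapsto\check\theta(x;\Phi)$ at $x=m$. Then $\|L\|\le C$ by \eqref{eq:form}. For $\theta'\in\Theta$ near $\theta$, the three steps applied to $m_{\theta'}$ return $\theta'$. Differentiating this identity gives $LJ=\Id$.

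Step 3 involves only the further averages $\av{Z_p^b}$, which are entries of $\zeta$. Therefore $\delta_{p,r}$ is a sum of boundedly many terms of the forms
\[
O(1)\,Z_p^b\qquad\text{and}\qquad O(|\zeta|)\,v,
\]
with random scalar coefficients and nonrandom bounded vectors $v$. This gives \eqref{eq:entry}. The vector $(\delta-Lz)_{p,r}$ has the same form with coefficients $O(|\zeta|)$ and $O(|\zeta|^2)$.

By multilinearity, each term of $Q$ contains $\delta$ in at least two modes, and at most once in each mode. Both inner products in \eqref{eq:rem} are thus bounded by sums of boundedly many terms
\[
C\,|\zeta|^l\,\big|\big\langle g',\textstyle\bigotimes_{p\in S}Z_p^{b_p}\big\rangle\big|,
\qquad 2\le l+|S|\le P.
\]
Here $g'$ is a contraction of $g$ with nonrandom bounded vectors, so $\|g'\|\le C\|g\|$. Apply \eqref{eq:multi}.
\end{proof}

\subsection{Fisher scoring with thinned counts}

Assign each count of $\X$ independently and uniformly to one of three folds. The folds are independent PCP tensors with parameter $\theta$ and scale $n/3$. Let $x_1,x_2,x_3$ be their normalized versions, with subscripts read modulo three. For $k=1,2,3$, perform the following steps.

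\paragraph{Test step:} Construct $\Phi$ from fold $k+1$ by Lemma~\ref{lem:test}.

\paragraph{Pilot step:} Let $\tilde\theta$ be $\check\theta(x_{k+2};\Phi)$ with its entries clipped to $[\kappa^{-1},\kappa]$.

\paragraph{Scoring step:} With $\check\theta=\check\theta(x_k;\Phi)$, set
\begin{equation}\label{eq:score}
\hat\theta_k=\check\theta+\I_{\tilde\theta}^{-1}J_{\tilde\theta}^*\Big(\frac{x_k-m_{\check\theta}}{m_{\tilde\theta}}\Big).
\end{equation}
If $\tilde\theta$ is not $2\kappa$-regular, omit the second term.

\medskip
The estimator is $\hat\theta=(\hat\theta_1+\hat\theta_2+\hat\theta_3)/3$. Its only nonconvex subproblem is the fixed-size fit in Section~\ref{sec:moment}.

\begin{theorem}\label{thm:upper}
There is $C=C(P,R,\kappa)$ such that, for all mode sizes, all $n\ge CN$, all $\theta\in\Theta_\kappa$ and all $u\in H$,
\begin{equation}\label{eq:main}
\E\av{u,\hat\theta-\theta}^2\le\Big(1+C\frac Nn+\frac C{\sqrt n}\Big)\frac{V_\theta(u)}n .
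\end{equation}
Equivalently, the mean squared error matrix of $\hat\theta$ is at most this factor times $(n\I_\theta)^{-1}$ in the positive semidefinite order. Moreover, $\|\E\hat\theta-\theta\|\le C/n$.
\end{theorem}

\begin{proof}
Take $\|u\|=1$, so that $c\le V_\theta(u)\le C$. Fix $k$ and put $z_k=x_k-m$. Define $\tilde\psi$ at the pilot, with $\tilde\psi=0$ if the correction in \eqref{eq:score} is omitted, and put $\chi=\tilde\psi-\psi$. By Lemma~\ref{lem:fisher}, $\|\tilde\psi\|\le C$ always.

Condition on a good $\Phi$. Clipping does not increase entrywise errors, so \eqref{eq:entry} gives $\E\Delta(\bi)^2\le CN/n$ for every $\bi$, where $\Delta=[\tilde\theta-\theta]$. The correction is omitted only if $\|\tilde\theta-\theta\|\ge c$, which has probability at most $CN/n$. Since $h$ is nonrandom, \eqref{eq:pert} yields
\begin{equation}\label{eq:chi}
\E\big(\|\chi\|^2\mid\Phi\big)\le CN/n .
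\end{equation}

Let $\delta$ and $Q$ be as in Lemma~\ref{lem:moment} for fold $k$. We have $\av{u,\delta}=\av{\psi,J\delta}$ and $x_k-m_{\check\theta}=z_k-J\delta-Q$. Hence
\[
\av{u,\hat\theta_k-\theta}=\av{\psi,z_k}+\av{\chi,z_k-J\delta}-\av{\tilde\psi,Q}.
\]
Write this as $\av{\psi,z_k}+U_k+E_k$, where
\[
U_k=\av{\chi,(\Id-JL)z_k}\ \text{ if $\Phi$ is good},\qquad U_k=0\ \text{ otherwise}.
\]
The objects $\Phi,L,\tilde\psi$ depend only on the other two folds. If $\Phi$ is good, then $E_k=-\av{\chi,J(\delta-Lz_k)}-\av{\tilde\psi,Q}$, which has conditional second moment at most $C/n^2$ by \eqref{eq:rem}. If $\Phi$ is not good, the conditional second moment is at most $C$, by \eqref{eq:cov} and the first claim of Lemma~\ref{lem:moment}. That event has probability at most $Ce^{-cn}$. Together with \eqref{eq:cov} and \eqref{eq:chi}, this gives
\begin{equation}\label{eq:UE}
\E E_k^2\le C/n^2,\qquad \E U_k^2\le CN/n^2 .
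\end{equation}

Given the other folds, $U_k$ has mean zero. It is therefore uncorrelated with $\av{\psi,z_j}$ for $j\ne k$. It is also uncorrelated with $\av{\psi,z_k}$, because by \eqref{eq:cov} and \eqref{eq:psi} the conditional covariance for good $\Phi$ is
\[
\frac3n\av{\chi,(\Id-JL)(m\psi)}=\frac3n\av{\chi,(\Id-JL)Jh}=0 .
\]
The average of the $z_k$ is the noise $z$ of the full tensor. Averaging over $k$ gives
\begin{equation}\label{eq:expansion}
\av{u,\hat\theta-\theta}=\av{\psi,z}+\bar U+\bar E .
\end{equation}
The first two terms are centered and uncorrelated, and $\E\av{\psi,z}^2=V_\theta(u)/n$. By \eqref{eq:UE} and Cauchy--Schwarz, the second moment of \eqref{eq:expansion} is at most $V_\theta(u)/n+CN/n^2+Cn^{-3/2}$. Its mean is $\E\bar E=O(1/n)$, uniformly in $u$.
\end{proof}

By Jensen's inequality, \eqref{eq:main} also holds for the nonrandomized estimator $\E(\hat\theta\mid\X)$. The expansion \eqref{eq:expansion} also justifies confidence intervals based on the Fisher information, for functionals ranging from a weight to a single factor entry.

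\begin{corollary}\label{cor:clt}
Consider any sequence of formats, parameters $\theta\in\Theta_\kappa$ and nonzero $u\in H$ with $n/N\to\infty$. Let $\tilde\theta$ be one of the pilots. Then
\[
\frac{\sqrt n\,\av{u,\hat\theta-\theta}}{\sqrt{V_{\tilde\theta}(u)}}\ \longrightarrow\ \mathcal N(0,1)\quad\text{in distribution}.
\]
\end{corollary}

\begin{proof}
Take $\|u\|=1$. By \eqref{eq:UE}, $\sqrt n(\bar U+\bar E)\to0$ in probability. Since $\|h\|\le C$, the entries of $\psi$ are $O(\sqrt N)$. For $j\ge3$, the $j$th cumulant of $\sqrt n\av{\psi,z}$ is $n^{1-j/2}\av{m\psi^j}=O((N/n)^{j/2-1})$, which tends to zero. Finally, the pilot is $2\kappa$-regular with probability tending to one. On that event \eqref{eq:psi} gives $|V_{\tilde\theta}(u)-V_\theta(u)|\le C\|\chi\|+C\av{\Delta\psi^2}$, which tends to zero in probability.
\end{proof}

\section{Missing Information and the Limits of Efficiency}\label{sec:lower}

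The term $N/n$ in Theorem~\ref{thm:upper} is not an artifact of splitting the counts. The best way to use the counts in a slice depends on the corresponding row of the factor matrix, and the data determine that row only to accuracy $\sqrt{N_p/n}$. We show that this uncertainty costs a constant amount of information per slice.

In this section $R\ge2$, and $u\in H$ is the vector with $\av{u,\theta}=w_1$. Recall that $N_*$ is the third smallest of $N_1,\dots,N_P$.

\subsection{The efficient score of a slice}

Fix a mode $p$ and write a cell as $(i,y)$ with $i\in[N_p]$. Let $W(y)\in\R^R$ have entries $W_r=\prod_{q\ne p}f_{q,r}$, and let $\dot W$ be its derivative in the direction $h=\I^{-1}u$. If $\varphi_i$ and $h_p(i)$ denote row $i$ of $F_p$ and of $(h_{p,r})_r$, then
\[
m(i,\cdot)=\varphi_i^\top W,\qquad (Jh)(i,\cdot)=h_p(i)^\top W+\varphi_i^\top\dot W .
\]

\begin{lemma}\label{lem:slice}
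Let $\theta\in\Theta_{2\kappa}$. The entries of $h$ are bounded by $C$. For each mode $p$ there is a smooth function $\eta$ on $[(4\kappa)^{-1},4\kappa]^R$, bounded by $C$ together with its first two derivatives, such that
\[
h_p(i)=\eta(\varphi_i),\qquad \psi(i,\cdot)=\Gamma(\varphi_i),\qquad
\Gamma(\varphi):=\frac{\eta(\varphi)^\top W+\varphi^\top\dot W}{\varphi^\top W}.
\]
For some mode with $N_p\ge N_*$, there are a point $\varphi_*$ in the convex hull of the rows and a unit vector $v\in\R^R$ such that $\|\partial_v\Gamma(\varphi_*)\|\ge c$.
\end{lemma}

\begin{proof}
The equation $J^*\psi=u$ says that $\lambda_{p,r}=\av{\psi(i,\cdot),W_r}$ does not depend on $i$, and that $\lambda_{1,r}=1\{r=1\}$. Pairing with $f_{p,r}$ shows that $\lambda_{p,r}=w_11\{r=1\}$ for $p\ge2$. Define $\eta(\varphi)$ by
\begin{equation}\label{eq:eta}
\Big\langle\frac{WW^\top}{\varphi^\top W}\Big\rangle\,\eta(\varphi)=\lambda_p-\Big\langle W\,\frac{\varphi^\top\dot W}{\varphi^\top W}\Big\rangle,
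\end{equation}
where the averages are over $y$. The matrix $\av{WW^\top}$ is the entrywise product of the Gram matrices of the other modes, so the matrix in \eqref{eq:eta} is at least $c\,\Id$. Also $\|\dot W\|\le C\|h\|\le C$. This gives the bounds on $\eta$. The row $h_p(i)$ solves \eqref{eq:eta} at $\varphi_i$, so it equals $\eta(\varphi_i)$ and is bounded.

For the last claim let $\bar f_{q,r}=f_{q,r}/\av{f_{q,r}}$. The number $\av{\psi,\bigotimes_q\bar f_{q,r}}$ equals $1$ for $r=1$ and $0$ for $r=2$. Replace $\bar f_{q,1}$ by $\bar f_{q,2}$ one mode at a time, treating the two smallest modes first and last. The first and last replacements do not change the number, because $\lambda_{q,r}$ does not depend on $i$. Some other replacement, in a mode $p$ with $N_p\ge N_*$, changes it by at least $1/P$. That change is a difference of two weighted averages over $i$ of $\av{\psi(i,\cdot),G}$, for one bounded tensor $G$. Hence $\|\Gamma(\varphi_i)-\Gamma(\varphi_{i'})\|\ge c$ for some $i,i'$. Integrating along the segment between these rows gives $\varphi_*$ and $v$.
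\end{proof}

\subsection{A lower bound for all estimators}

\begin{theorem}\label{thm:lower}
Let $R\ge2$ and $\varepsilon>0$. There are $c,C>0$, depending only on $P,R,\kappa,\varepsilon$, such that for all mode sizes, all $n\ge1$, every $\theta\in\Theta_\kappa$ and every estimator $\hat w$,
\[
\sup_{\theta'\in\Theta_{2\kappa},\ \|\theta'-\theta\|\le\varepsilon}\
\frac{\E_{\theta'}\big(\hat w-w_1(\theta')\big)^2}{V_{\theta'}(u)/n}
\ \ge\ 1+c\min\Big(1,\frac{N_*}n\Big)-\frac C{\sqrt n}.
\]
\end{theorem}

\begin{proof}
By increasing $C$ we may assume that $n$ is large.

\emph{Step 1: pairs of nearly equal rows.} Take $p,\varphi_*,v$ from Lemma~\ref{lem:slice}. For a small constant $\gamma>0$, put
\[
s=n/N_p,\qquad d=\gamma\min(1,s^{-1/2}),\qquad k=\lfloor\gamma N_p\rfloor .
\]
Overwrite $2k$ rows of $F_p$ with $k$ pairs $(\varphi_*,\varphi_*+dv)$. Then add one vector of size $O(\gamma)$ to all rows of $F_p$ to restore the column averages. Call the result $\theta^\circ$, and write each pair as $(\varphi^0,\varphi^1)$.

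We have $\|\theta^\circ-\theta\|\le C\sqrt\gamma$, and $\theta^\circ\in\Theta_{3\kappa/2}$ if $\gamma$ is small. The objects $W$ and $\lambda_p$ are unchanged. Since $h$ is bounded, \eqref{eq:pert} shows that $h$, and hence $\dot W$, changes by $O(\sqrt\gamma)$ in norm. By \eqref{eq:eta}, so does $\partial_v\Gamma$. From now on $h,\eta,\Gamma$ are those of $\theta^\circ$. For small $\gamma$ we still have $\|\partial_v\Gamma(\varphi^0)\|\ge c$, with $c$ independent of $\gamma$.

Let $\theta_t=\theta^\circ+th$ for $|t|\le\tau:=n^{-1/4}$. For $\sigma\in\{0,1\}^k$, let $\theta_{t,\sigma}$ be $\theta_t$ with the rows of pair $j$ exchanged whenever $\sigma_j=1$. For small $\gamma$ and large $n$, all these parameters lie in the set over which the supremum is taken. Exchanging rows affects neither $w_1$ nor its Cram\'er--Rao bound. Put
\[
V(t)=V_{\theta_t}(u),\qquad V=V(0),\qquad \iota(t)=\av{h,\I_{\theta_t}h}.
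\]
Then $w_1(\theta_{t,\sigma})=w_1(\theta)+tV$.

\emph{Step 2: the missing information.} Let $\sigma$ be uniform and unobserved. The complete data $(\X,\sigma)$ have a score $S$ for $t$ with $\E S^2=n\iota(t)$. The score of $\X$ alone is $\E(S\mid\X)$, so its information is
\begin{equation}\label{eq:mip}
n\iota(t)-\E\Var(S\mid\X).
\end{equation}
Different pairs govern disjoint slices. The $\sigma_j$ are therefore independent given $\X$, and the last term in \eqref{eq:mip} is a sum of $k$ equal contributions.

Consider one pair. Let $W_t$ be $W$ at $\theta_t$, and for $a=0,1$ put
\[
\mu_a=(\varphi^a+t\eta(\varphi^a))^\top W_t,\qquad g_a=\partial_t\log\mu_a .
\]
At $t=0$ we have $g_a=\Gamma(\varphi^a)$. By Lemma~\ref{lem:slice}, entrywise,
\[
c\le\mu_a\le C,\qquad \mu_1-\mu_0=O(d),\qquad
g_1-g_0=d\,\partial_v\Gamma(\varphi^0)+O\big(d(d+\tau)\big).
\]
Thus $g_1-g_0$ has entries $O(d)$ and norm at least $cd$. We now fix $\gamma$.

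Let $Y,Y'$ be the counts in the two slices. Let $\pi_0$ be their law without an exchange, namely Poisson with scale $s$ and densities $(\mu_0,\mu_1)$. Let $\pi_1$ be their law with an exchange. The two complete-data scores differ by
\[
D=\sum_y\big(Y(y)-Y'(y)\big)\big(g_1(y)-g_0(y)\big).
\]
The contribution of the pair to $\E\Var(S\mid\X)$ is $\frac12\sum D^2\pi_0\pi_1/(\pi_0+\pi_1)$, where the sum runs over the values of $(Y,Y')$.

Under $\pi_0$, $D$ has mean $O(sd^2)$ and variance between $csd^2$ and $Csd^2$. The measure $\pi_0^2/\pi_1$ is the Poisson law with densities $(\mu_0^2/\mu_1,\mu_1^2/\mu_0)$, multiplied by
\[
\exp\big(s\av{(\mu_0-\mu_1)^2(\mu_0^{-1}+\mu_1^{-1})}\big)\le C .
\]
Under that law the mean and variance of $D$ are again $O(sd^2)$. Since $sd^2\le1$, Cauchy--Schwarz gives
\[
\sum\frac{D^2\pi_0\pi_1}{\pi_0+\pi_1}\ \ge\ \frac{\big(\sum D^2\pi_0\big)^2}{\sum D^2(\pi_0+\pi_0^2/\pi_1)}\ \ge\ c\,sd^2\ \ge\ c\min(1,s).
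\]
Summing over the $k\ge\gamma N_p-1$ pairs, we obtain
\begin{equation}\label{eq:loss}
\E\Var(S\mid\X)\ge c\min(n,N_*)-C .
\end{equation}

\emph{Step 3: comparison with the Cram\'er--Rao bound.} The operator $A_t=\I_{\theta_t}-\I_{\theta^\circ}$ has norm $O(\tau)$, because $h$ is bounded. Put $a(t)=\av{h,A_th}$. Since $u=\I_{\theta_t}h-A_th$,
\[
\iota(t)=V+a(t),\qquad V(t)=V-a(t)+O(\tau^2).
\]
Let a bar denote the average over the prior in (A3) of Appendix~\ref{app:pre}. Then $\bar\iota\,\bar V\le V^2+C\tau^2$. Let $\rho$ be the supremum in the theorem. The average mean squared error of $\hat w$ is at most $\rho\bar V/n$. Apply (A3) to the estimator $(\hat w-w_1(\theta))/V$ of $t$, using \eqref{eq:mip} and \eqref{eq:loss}. This gives
\[
V^2\le\rho\,\bar V\Big(\bar\iota-c\min\Big(1,\frac{N_*}n\Big)+\frac Cn+\frac{\pi^2}{n\tau^2}\Big)
\le\rho\,V^2\Big(1-c\min\Big(1,\frac{N_*}n\Big)+\frac C{\sqrt n}\Big).
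\]
The theorem follows from $1/(1-b)\ge1+b$ for $b<1$.
\end{proof}

\begin{corollary}\label{cor:sharp}
Let $R\ge2$ and suppose $\Theta_\kappa$ is nonempty. Suppose $P=3$, or more generally that $N/N_*$ is bounded. Let $\rho^*$ be the infimum over all estimators of the largest ratio of mean squared error to Cram\'er--Rao bound, taken over $\Theta_{2\kappa}$ and all nonconstant linear functionals. Then, with constants that may also depend on the bound for $N/N_*$,
\[
1+cN/n\le\rho^*\le1+CN/n\qquad\text{for }CN\le n\le cN^2 .
\]
Along any sequence with $n\to\infty$, we have $\rho^*\to1$ if and only if $n/N\to\infty$.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:upper}, applied with $2\kappa$, and Theorem~\ref{thm:lower}. In the stated range, $n^{-1/2}$ is at most a small multiple of $N/n$.
\end{proof}

\section{Rank Two Maximum Likelihood Estimation}\label{sec:mle}

Standard PCP algorithms aim at the maximum likelihood estimator \citep{chi12}. We show that even a global maximizer fails to satisfy Theorem~\ref{thm:upper}.

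Take the format $N\times2\times2$ with $N$ even. Index the last two modes by $y_2,y_3\in\{-1,1\}$ and the two components by a sign. Let
\begin{equation}\label{eq:example}
f_{1,\pm}(i)=\frac{1\pm t_i}2,\qquad f_{2,\pm}=1\pm\frac{y_2}2,\qquad f_{3,\pm}=1\pm\frac{y_3}4,
\end{equation}
where $t_i=0$ for half of the rows and $t_i=t_*$ for the others. For fixed $t_*\in(0,1/2)$, this parameter lies in $\Theta_\kappa$ for some $\kappa$ independent of $N$. Write $\beta=(F_2,F_3)$.

\begin{theorem}\label{thm:mle}
There are absolute constants $t_*,c,C>0$ such that the following holds in \eqref{eq:example} whenever $n\ge CN$. With probability at least $1-Cn^3/N^4$, every maximizer of the likelihood over the nonnegative $\theta\in\Theta$, with its components in either order, satisfies
\[
\|\hat\beta-\beta\|\ge c\,(N/n)^2 .
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:mle}.
\end{proof}

By Lemma~\ref{lem:fisher}, the Cram\'er--Rao bound for each entry of $\beta$ is $O(1/n)$. For $CN\le n\le cN^{4/3}$, the mean squared error of maximum likelihood therefore exceeds the bound for some entry by a factor of at least $cN^4/n^3$. When $n/N$ is a large constant, maximum likelihood is inconsistent for $\beta$, while the estimator of Section~\ref{sec:upper} converges at the rate $n^{-1/2}$.

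\section{Discussion}\label{sec:disc}

For regular PCP models of fixed rank, the inverse Fisher information is an achievable error matrix once the number of counts per slice diverges. No logarithmic factor is needed, and the exponent of $N$ does not grow with the order of the tensor. In the setting of Corollary~\ref{cor:sharp} this condition is also necessary, and the best estimator behaves as though a number of counts proportional to the number of parameters had been lost.

Several questions remain. We have not tracked the dependence of the constants on $R$ or found the exact coefficient of $N/n$. Our assumptions exclude factors with zero or very uneven entries, and ranks larger than a mode size. Theorem~\ref{thm:mle} concerns one family of formats, and we have not proved that maximum likelihood becomes efficient when $n\gg N^{4/3}$. Lemma~\ref{lem:multi} uses no low-rank structure, so it may also be useful for Poisson Tucker and tensor train models.

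\appendix

\section{Preliminaries}\label{app:pre}

We use three published results.
\begin{enumerate}
\item[(A1)] \emph{Uniqueness} \citep{kruskal77,sidiropoulos00}. If $P\ge3$ and all factor matrices of an $R$-term CP decomposition have full column rank, then it is the only $R$-term decomposition of that tensor, up to permuting and rescaling columns.
\item[(A2)] \emph{Grothendieck's inequality} \citep[see][]{guedon16}. Let $\gamma_2(Y)$ be the minimum, over factorizations $Y=GG'^\top$, of the product of the largest Euclidean row norms of $G$ and $G'$. This is a norm with a semidefinite description, and it dominates every entry of $Y$. For real matrices $Z,Y$ of the same size,
\[
\av{Z,Y}\le2\,\gamma_2(Y)\max_{a,a'}\av{Z,aa'^\top},
\]
where $a,a'$ range over vectors with entries $\pm1$.
\item[(A3)] \emph{The van Trees inequality} \citep{gill95}. Let a regular one-parameter family have Fisher information $j(t)$, and give $t$ the prior density $\tau^{-1}\cos^2(\pi t/2\tau)$ on $[-\tau,\tau]$. Every estimator of $t$ has average mean squared error at least $(\bar j+\pi^2/\tau^2)^{-1}$, where $\bar j$ is the prior average of $j$.
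\end{enumerate}

\section{Proof of Lemma~\ref{lem:test}}\label{app:test}

Fix $p$ and choose any $q\ne p$. Let $x'$ and $m'$ be the averages of $x$ and $m$ over the remaining modes. Then $m'=F_pDF_q^\top$, where $D$ is diagonal with entries in $[\kappa^{-1},\kappa]$. Regard these matrices as operators acting by averages. We have $\gamma_2(m')\le R\kappa^3$, and the $R$th singular value of $m'$ is at least $s_0=\kappa^{-2}$.

Let $Y$ minimize $\|x'-Y\|$ subject to $\gamma_2(Y)\le R\kappa^3$. The projection inequality for a convex set and (A2) give
\[
\|Y-m'\|^2\le\av{x'-m',Y-m'}\le4R\kappa^3\max_{a,a'}\av{x'-m',aa'^\top}.
\]
For fixed sign vectors, $n\av{x'-m',aa'^\top}$ is a signed sum of independent centered Poisson variables with total variance at most $Cn$. Bernstein's inequality and a union bound over at most $4^N$ pairs show that $\|Y-m'\|\le s_0/4$, except with probability $4^Ne^{-cn}$. For $n\ge CN$ this probability is at most $e^{-cn/2}$.

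Let the last $R$ columns of $\Phi_p$ be the leading left singular vectors of $Y$, of unit norm. If the $R$th singular value of $Y$ is below $s_0/2$, set these columns to zero instead. The singular vector equation bounds their entries by $2R\kappa^3/s_0$.

Suppose $\|Y-m'\|\le s_0/4$, and let $\Pi$ be the orthogonal projection onto these $R$ singular vectors. Since $m'$ has rank $R$, the operator norm of $(\Id-\Pi)m'$ is at most $2\|Y-m'\|\le s_0/2$. Every $f$ in the column space of $F_p$ is the image under $m'$ of a vector of norm at most $\|f\|/s_0$. Hence $\|\Pi f\|\ge\|f\|/2$. Taking $f=F_pa$ gives $|B_pa|\ge|a|/(2\sqrt\kappa)$. A union bound over $p$ finishes the proof.\qed

\section{Proof of Theorem~\ref{thm:mle}}\label{app:mle}

Put $s=n/N$. Slice $i$ of the normalized data is $x_i=4\X(i,\cdot)/s\in\R^4$. Its mean is $m^{t_i}$, where
\[
m^t=q\,(1+ta),\qquad q=1+\frac{y_2y_3}8,\qquad a=\frac{y_2/2+y_3/4}q .
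\]
Up to a constant, the loglikelihood is $s\sum_i\av{x_i\log(\varphi_i^\top W)-\varphi_i^\top W}$. Here $\varphi_i\ge0$ is row $i$ of $F_1$, and $W_\pm=f_{2,\pm}\otimes f_{3,\pm}$.

\paragraph{The profile score.} Differentiate in the direction $\dot f_{2,\pm}=\pm y_2/2$, $\dot f_{3,\pm}=\pm y_3/4$. Since $\av{\dot W}=0$, slice $i$ contributes $s$ times
\begin{equation}\label{eq:rowscore}
\big\langle x_i\,\varphi_i^\top\dot W/\varphi_i^\top W\big\rangle .
\end{equation}
At any $\beta'$ near $\beta$, this is $O(|x_i|)$ uniformly in $\varphi_i$. At a maximizer, $\varphi_i=0$ only if $x_i=0$, and then the contribution is zero.

For $(x,\beta')$ near the compact set $\{(m^t,\beta):|t|\le1/2\}$, the loglikelihood of one slice is strictly concave in $\varphi$ and has a positive maximizer that depends smoothly on $(x,\beta')$. Let $U(x,\beta')$ be \eqref{eq:rowscore} at that maximizer. Extend $U$ from a smaller neighborhood to a smooth function with compact support. If a likelihood maximizer has $\hat\beta$ near $\beta$, its total score vanishes. Consequently
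\begin{equation}\label{eq:balance}
\Big|\frac1N\sum_iU(x_i,\beta)\Big|\le C\|\hat\beta-\beta\|+\frac CN\sum_i(1+|x_i|)\,1\{|x_i-m^{t_i}|>c\}.
\end{equation}

We have $U(m^t,\beta)=0$. For a slice with mean $m^t$, a fourth-order Taylor expansion and the Poisson moments give
\begin{equation}\label{eq:bias}
\E\,U(x,\beta)=c_1(t)s^{-1}+c_2(t)s^{-2}+O(s^{-5/2}),
\end{equation}
where $c_1$ and $c_2$ are continuous. We next show that $c_2(0)\ne0$.

\paragraph{The coefficient at $t=0$.} Write $\varphi$ as a multiple of $(1+t,1-t)$. Then $\varphi^\top\dot W/\varphi^\top W=(b+ta)/(1+ta)$, where $b=y_2y_3/(4q)$. The maximizing value $\hat t$ and the score satisfy
\[
\Big\langle\frac{xa}{1+\hat ta}\Big\rangle=0,\qquad U=\Big\langle\frac{xb}{1+\hat ta}\Big\rangle .
\]
Let group $1$ consist of the two cells with $y_2=y_3$, and group $2$ of the other two. On group $j$ we have $a=a_jy_2$ and $b=b_j$, where
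\[
(a_1,a_2)=(2/3,\,2/7),\qquad (b_1,b_2)=(2/9,\,-2/7).
\]
Let $s\nu_j$ be the total count in group $j$. Let $sd_j$ be its count at $y_2=1$ minus its count at $y_2=-1$. Put $\omega_j=a_j^2\nu_j$ and $\omega=\omega_1+\omega_2$. The two equations above become, for a scalar $e$,
\begin{gather*}
a_1d_1-\hat t\omega_1=e\,(1-\hat t^2a_1^2),\qquad a_2d_2-\hat t\omega_2=-e\,(1-\hat t^2a_2^2),\\
U=b_1\nu_1+b_2\nu_2-(b_1-b_2)\,\hat te .
\end{gather*}
The parts of $\hat t$ and $e$ that are linear in $d$ are $t_0=(a_1d_1+a_2d_2)/\omega$ and $e_0=a_1d_1-\omega_1t_0$. Substituting them back gives
\[
\hat t=t_0+\frac{a_1^2-a_2^2}\omega\,e_0t_0^2+O(|d|^5),\qquad e=e_0+K e_0t_0^2+O(|d|^5),
\]
where $K$ is a bounded function of $\nu$. Hence
\[
\hat te=t_0e_0+\frac{a_1^2-a_2^2}\omega\,e_0^2t_0^2+Ke_0t_0^3+O(|d|^6).
\]
These formulas hold for $x$ near $m^0$. The complementary event has probability $O(e^{-cs})$ and does not affect \eqref{eq:bias}.

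Condition on $\nu$ near its mean $(9/16,7/16)$. The variables $sd_j$ are then independent sums of $s\nu_j$ random signs. So $t_0$ and $e_0$ are centered and uncorrelated, with variances $1/(\omega s)$ and $\omega_1\omega_2/(\omega s)$, and their joint fourth cumulants are $O(s^{-3})$. Since $\E(b_1\nu_1+b_2\nu_2)=0$, we obtain
\[
c_1(0)=0,\qquad c_2(0)=-(b_1-b_2)(a_1^2-a_2^2)\,\frac{\omega_1\omega_2}{\omega^3}\ne0,
\]
with the $\omega_j$ evaluated at the mean of $\nu$.

\paragraph{Conclusion.} Choose $t_*>0$ so small that $c_2(0)+c_2(t_*)\ne0$. Whatever the value of $c_1(t_*)$, the average on the left of \eqref{eq:balance} then has mean at least $cs^{-2}$ in absolute value for $s\ge C$. Its variance is at most $C/(Ns)=C/n$. The last term of \eqref{eq:balance} has mean $O(e^{-cs})$ and variance $O(e^{-cs}/N)=O(1/n)$. By Chebyshev's inequality, outside an event of probability $Cs^4/n=Cn^3/N^4$, inequality \eqref{eq:balance} forces $\|\hat\beta-\beta\|\ge cs^{-2}$. A maximizer with $\hat\beta$ not near $\beta$ satisfies this bound trivially. Reordering the components of a maximizer gives another maximizer, so the bound holds in either order.\qed

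\end{document}
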